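\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ps}{\mathrm{ps}}

\title{Online Bayesian phylogenetic inference:\\ lower bounds despite a nearly perfect effective sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online phylogenetic Sequential Monte Carlo updates a sample of trees whenever a sequence arrives.
Dinh, Darling and Matsen bounded its large-particle effective sample size (ESS) from below by a fraction of the number of particles.
The fraction is exponentially small in the number of sites $S$, but does not depend on the number of taxa $N$.
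We ask whether this bound can be strengthened to a guarantee of accuracy at comparable cost.

In the worst case it cannot.
For the Jukes--Cantor model, with uniform topologies and independent exponential or uniform branch lengths, we construct alignments with $S=O(\log N)$ in which every new sequence duplicates an old one.
With the best proposal, the large-particle ESS is a fraction $1-o(1)$ of the number of particles at every update.
Nevertheless, for any non-adaptive kernels made of up to $\exp(N^c)$ local tree moves, where $c>0$ is a constant, a Monte Carlo error bound valid for all generations and bounded test functions needs a constant that is doubly exponential in $S$.
Moreover, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm can update the posterior on all such data, even from a polynomial-size summary of the old posterior prepared with unlimited computation.
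\end{abstract}

\section{Background and main results}

Sequence databases grow continually, and recomputing a phylogenetic posterior after each addition is expensive.
Dinh, Darling and Matsen \cite{DDM} proposed Online Phylogenetic Sequential Monte Carlo (OPSMC), which grafts each new sequence onto $K$ stored trees, reweights and resamples them, and applies Markov chain moves.
Fourment et al.\ \cite{Fourment} developed practical proposals for it.
The main stability result of \cite{DDM} is that, under regularity conditions, the limit of $\mathrm{ESS}/K$ as $K\to\infty$ is bounded below independently of the number of taxa.
The bound is exponentially small in the sequence length $S$.

That result concerns one update at a time.
One would like to conclude that $e^{O(S)}N^{O(1)}$ particles and moves suffice to follow the posterior through $N$ sequences.
Failing that, one might hope for such a conclusion when the ESS is close to $K$.

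We show that both hopes fail, even if an exact sample from the old posterior is supplied and only \emph{duplicates} of old sequences arrive.
We use the Jukes--Cantor model, a uniform prior on topologies, and independent exponential, truncated exponential or uniform branch lengths.
We construct two families of streams of duplicates, both with $S=\Theta(\log N)$, and prove the following.
\begin{enumerate}
\item In both families, the best proposal has limiting $\mathrm{ESS}/K=1-O((\log N)^{-1/2})$ at every update (Theorem~\ref{thm:ess}).
\item In the first family, allow up to $\exp(N^c)$ particles and as many non-adaptive local moves per update.
With high probability, whatever the proposal, OPSMC underestimates the marginal likelihood by a factor $\exp(N^c)$ at some generation.
For the best proposal, an error bound $C/\sqrt K$ valid for all generations and all $[0,1]$-valued test functions needs $C\ge\exp(e^{\Omega(S)})$ (Theorem~\ref{thm:local}).
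These statements use no complexity assumption.
\item In the second family, updating the posterior in polynomial time would imply $\mathsf{NP}\subseteq\mathsf{P/poly}$, even with unlimited preprocessing of the old data (Theorem~\ref{thm:hard}).
This covers every efficient proposal and kernel, as well as methods without particles.
\end{enumerate}

The mechanism is that $m$ copies of a sequence offer of order $m$ places from which another lineage can branch.
Duplicates therefore favour trees in which their sequence has many descendant lineages.
One more copy changes very little, but many copies can change which arrangement of the distinct sequences is best.

Abundance has been used to rank parsimony trees by DeWitt et al.\ \cite{DeWitt}.
It is also known that tempering and SMC have difficulty with a mode whose weight starts very small \cite{WSH,Schweizer,MS}.
Our contribution is to produce this obstruction, and computational hardness, in the standard phylogenetic posterior while controlling the ESS at every update.
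Mossel and Vigoda \cite{MV} proved slow mixing on five taxa with a bound exponential in $S$; the bottleneck here is doubly exponential in $S$.
Parsimony and maximum likelihood are NP-hard \cite{DJS,CT,Roch}, by reductions that use polynomially many sites and encode the instance in the distinct sequences.
We borrow their vertex cover encoding and their padding by constant sites, but our distinct sequences are fixed in advance.
In logarithmic dimension, Fleischmann, Gavva and Karthik \cite{FGK} prove hardness for Steiner trees with a prescribed set of allowed internal points; our ancestral sequences are unrestricted and are summed over.
Hardness with preprocessing rests on a theorem of Feige and Jozeph \cite{FJ}.

\section{Mathematical setting}

\subsection{Background and notation}

Trees are unrooted and binary, and sequences lie in $\Omega^S$ with $\Omega=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}\cong\mathbb Z_4$.
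For sequences at Hamming distance $d$, the Jukes--Cantor transition probability across an edge of length $l$ is
\[
G_l(\sigma,\sigma')=(1-p)^{S-d}(p/3)^d,\qquad p=p(l)=\tfrac34(1-e^{-4l/3}).
\]
The prior is uniform on topologies.
Branch lengths are independent with density proportional to $e^{-\lambda l}$ on $[0,b]$, where either $b=\infty$ and $\lambda>0$, or $b<\infty$ and $\lambda\ge0$.
The three theorems hold for each fixed prior of this kind.
All lemmas, the proposition, and the proofs in the main text take $b=\infty$.
The end of the Appendix transfers the theorems to $b<\infty$, the setting of \cite{DDM}.

Let $L_n(r)$ be the likelihood of a tree $r$ for the first $n$ sequences, and let $|r|$ be its total length.
Put $\hat\pi_n(r)=L_n(r)e^{-\lambda|r|}$, a density with respect to counting measure on topologies and Lebesgue measure on lengths.
The posterior is $\bar\pi_n=\hat\pi_n/\|\hat\pi_n\|$, where $\|\hat\pi_n\|$ is the total mass.

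A \emph{history} is a topology with a sequence assigned to each internal vertex.
Define
\[
W(\sigma,\sigma')=W_d=\int_0^\infty G_l(\sigma,\sigma')e^{-\lambda l}\,dl,
\qquad w(\sigma,\sigma')=w_d=W_d/W_0 .
\]
The \emph{weight} of a history, or of a part of it, is the product of $w$ over its edges.
If $Z$ is the total weight of all histories, then $\|\hat\pi_n\|=4^{-S}W_0^{2n-3}Z$.
The posterior probability of a history is its weight divided by $Z$.

A \emph{stream of duplicates} is a list of $N$ sequences and a number $N_0<N$ such that each sequence after the first $N_0$ equals one of the first $N_0$.
Those first sequences form the \emph{initial alignment}.

\subsection{Sequential Monte Carlo}

We start OPSMC from $K$ independent exact samples of $\bar\pi_{N_0}$.
Generation $n$ has three steps.
The particles are resampled multinomially.
Each is moved independently by a kernel $P^n$ that preserves $\bar\pi_n$.
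Finally, a proposal $Q^n$ attaches the next taxon to a point $z$ of each tree $r$ by an edge of length $y$.
The new tree $t=T(r,z,y)$ receives weight $\hat\pi_{n+1}(t)/(\hat\pi_n(r)Q^n(r,t))$.
As in \cite[Criterion 3.1]{DDM}, proposals have positive density on all attachments.
We write $\bar\pi_{n,K}$ for the normalized weighted empirical measure.

The \emph{fully adapted} proposal draws $(z,y)$ with density proportional to $\hat\pi_{n+1}(T(r,z,y))$.
It chooses edges according to the average likelihood utility of \cite{DDM}, and it minimizes the variance of the weights.
Its weight and the relative second moment of that weight are
\[
H_n(r)=\frac{1}{\hat\pi_n(r)}\iint\hat\pi_{n+1}(T(r,z,y))\,dz\,dy,
\qquad R_n=\frac{\bar\pi_n(H_n^2)}{\bar\pi_n(H_n)^2}.
\]
Thus $R_n$ is the large-$K$ limit of $K/\mathrm{ESS}_{n+1}$ for particles distributed as $\bar\pi_n$, the quantity studied in \cite[Section 6]{DDM}.

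For any proposal, the product of the average weights up to generation $n$ is the usual estimate of $\|\hat\pi_n\|/\|\hat\pi_{N_0}\|$.
Let $Y_n$ be this estimate divided by its true value.

\section{Alignments built from graphs}\label{sec:construction}

\subsection{Genotypes and multiplicities}

Let $\Gamma=(V,E)$ be a triangle-free graph, with an arbitrary partition $V=V_1\cup V_2$.
Let $V_3=\{\bar i:i\in V\}$ be a disjoint copy of $V$, and call the elements of $J=V\cup V_3$ \emph{coordinates}.
The \emph{genotypes} are the following $g=1+2|V|+|E|$ subsets of $J$:
\[
\emptyset,\qquad \{\bar i\}\ \text{ and }\ h_i=\{i,\bar i\}\quad(i\in V),\qquad \{i,j\}\quad(ij\in E).
\]
The genotypes $h_i$ are called \emph{hubs}.

Fix $0<\eta\le1/10$, and set
\[
k_0=\lceil12/\eta\rceil,\quad \gamma=2^{-k_0-4}\eta,\quad
u=\lceil4\gamma^{-2}\log g\rceil,\quad s=3u\lceil2/\gamma\rceil .
\]
Take $s$ \emph{informative} sites, divided into three equal blocks.
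For each $j\in V_t$ choose a set $D_j$ of $u$ sites in block $t$, so that any two of these sets share at most $\gamma u$ sites.
Such a design (compare \cite{NW}) exists.
Indeed, split each block into $u$ equal groups, and let $D_j$ pick a random site from each group of its block.
By Hoeffding's inequality, a given pair fails with probability at most $e^{-\gamma^2u/2}\le g^{-2}$, and there are fewer than $g^2$ pairs.

Add sites to reach a total of $S=\kappa s$, and put $\beta=u\log\kappa$.
Here $\kappa$ is a large integer depending only on $\eta$ and the prior.
In particular, we require
\begin{equation}\label{eq:kappa}
8s\le\eta\beta,\qquad 100\log(2\kappa)\le\kappa .
\end{equation}
Since $s\ge3\log g$, this gives $g^{24}\le e^{\eta\beta}$.
The number $g$ is always taken sufficiently large in terms of these constants.
For use in the Appendix, our estimates are uniform over $e^{-3\beta}\le\lambda\le\lambda_0$, for any fixed $\lambda_0$.
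In this range $\lambda\ge e^{-S/10}$.

A set $x\subseteq J$ is represented by the sequence with $\mathtt C$ on $\bigcup_{j\in x}D_j$ and $\mathtt A$ elsewhere.
The sequences of $x$ and $x'$ differ in at most $u|x\triangle x'|$ sites.
Those of distinct genotypes differ in at least $(1-2\gamma)u\ge u/2$ sites.

An \emph{admissible alignment} has $m_x$ copies of each genotype $x$, where $1\le m_x\le e^{\beta/4}$ for hubs and $m_x=1$ otherwise.
Its number of taxa lies between $g$ and $e^{\beta/2}=g^{O(1)}$, so $S$ is of the order of the logarithm of that number.
Write $\alpha_x=\beta^{-1}\log m_x\in[0,1/4]$ and $\alpha_i=\alpha_{h_i}$, and put $\alpha_x=0$ for sets that are not genotypes.
The posterior will be governed by the weighted vertex cover value
\[
\Phi=g-1+\min_{C\text{ a vertex cover of }\Gamma}\ \sum_{i\in C}(1-\alpha_i)\ \le\ 2g .
\]

\subsection{Bridges and energy}

Root a history at the taxon of genotype $\emptyset$.
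Call a vertex \emph{typed} if its sequence is that of a genotype.
Cutting at every typed vertex divides the edges into subtrees with typed leaves and untyped interior vertices.
Such a subtree is a \emph{bridge} if its leaves do not all have the same genotype.
Its leaf nearest the root is its \emph{top}, and the others are its \emph{bottom leaves}.

Removing the edges and interior vertices of all bridges leaves a forest, whose components we call \emph{colonies}.
All typed vertices of a colony have the same genotype.

Let $\chi(B)$ count the changes at informative sites along the edges of a bridge $B$.
Let $\chi$ be the sum over all bridges, and let $\chi_t$ be the part of this sum that comes from block $t$.
The \emph{energy} of the history is
\[
\En=\sum_{B}\bigl(\chi(B)/u-\alpha_{\mathrm{top}(B)}\bigr).
\]
Every bridge has $\chi(B)\ge u/2$, so its summand is at least $\chi(B)/(2u)$.

\section{Characterizing the posterior when duplicates arrive}

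We first relate the ESS to a second difference of $\log Z$.
The argument is similar in spirit to Kesten's ratio inequality for self-avoiding walks \cite{Kesten}.

\begin{Lemma}\label{lem:convex}
Take any alignment of $n\ge2$ sequences and any sequence $x$.
Let $Z(j)$ be the total weight after $j$ copies of $x$ are added.
If $x$ arrives next, then
\[
1\le R_n\le Z(2)Z(0)/Z(1)^2 .
\]
Consequently $\log Z(j)$ is convex in $j$.
\end{Lemma}

\begin{proof}
Draw $r$ from $\bar\pi_n$.
Then draw the sequences $\xi_z$ at all points $z$ of $r$, conditionally on the data.
Put $\tilde H=\int_rW(\xi_z,x)\,dz$.
Then $H_n(r)=\Ex[\tilde H\mid r]$ and $\Ex\tilde H=W_0^2Z(1)/Z(0)$.

Likewise, $\|\hat\pi_n\|\,\Ex\tilde H^2$ is the unnormalized mass of the trees obtained by attaching two copies of $x$ at two points of an $n$-taxon tree.
These are among the trees on $n+2$ taxa, so $\Ex\tilde H^2\le W_0^4Z(2)/Z(0)$.
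Jensen's inequality gives both bounds on $R_n$.
Applying them after any number of copies gives convexity.
\end{proof}

For a symmetric kernel $k(\sigma,\sigma')\ge0$ that depends only on $\sigma'-\sigma$, write $\|k\|_2^2=\sum_{\sigma'}k(\sigma,\sigma')^2$.
Let $\tilde w=\kappa^{d_I}w$, where $d_I$ is Hamming distance on the informative sites.
Put $\varepsilon=17/\sqrt s$.
The next two lemmas are proved in the Appendix.

\begin{Lemma}[Edge weights]\label{lem:edge}
\begin{enumerate}
\item[(a)] $w_d$ is nonincreasing in $d$, and $w(\sigma,\sigma'')\ge w(\sigma,\sigma')w(\sigma',\sigma'')$.
\item[(b)] $w_d\ge\kappa^{-d}e^{-4s}$ for $d\le s$.
\item[(c)] $\sum_{\sigma'\ne\sigma}\tilde w(\sigma,\sigma')^2\le\varepsilon^2$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Sums over ancestors]\label{lem:tree}
\begin{enumerate}
\item[(a)] Fix a binary tree, its leaf sequences, and a kernel $k_e$ as above on each edge.
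The sum of $\prod_ek_e$ over the internal sequences is at most $\prod_e\|k_e\|_2$.
\item[(b)] For $m\ge1$, let $A_m$ be the total weight of histories on $m$ leaves and one further root leaf, all carrying the same sequence. Then
\[
(2m-3)!!\le A_m\le(2m-3)!!\,e^{m\varepsilon^2},\qquad mA_m\le A_{m+1}\le5mA_m .
\]
\end{enumerate}
\end{Lemma}

The duplicates far outnumber the genotypes, so we cannot afford to lose a constant factor per taxon.
We avoid this by bounding $Z$ on both sides in terms of the same quantity, $\mathbf A=\prod_xA_{m_x}$.

\begin{Proposition}\label{prop:main}
For every admissible alignment, $\mathbf Ae^{-3\beta g}\le Z\le\mathbf A$.
The posterior probability that $\En>\Phi+5\eta g$ is at most $e^{-g}$.
\end{Proposition}

\begin{proof}
\emph{Encoding a history.}
Fix a plane embedding of each history, and number its $q$ bridges in any of the $q!$ ways.
Record the list $B_1,\dots,B_q$ of plane trees, with all their sequences.
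Let $k(B)$ be the number of bottom leaves of $B$, and let $q_x$ be the number of bridges whose top has genotype $x$.

Consider a colony of genotype $x$.
Where $B_j$ hangs from it, attach a new leaf labelled $j$ with sequence $x$.
Unless the colony contains the root, also attach a root leaf with sequence $x$ above its highest vertex.
This gives a binary tree rooted at a leaf, with the same weight as the colony.

The colonies of genotype $x$ are ordered by the positions of their highest vertices in the list of bridges, with the root colony first.
Merge their trees in that order, each time identifying two root leaves and adding a new root leaf above.
The result is one of the histories counted by $A_{m_x+q_x}$.
For $x=\emptyset$ it is instead counted by $A_{q_x}\le A_{m_x+q_x}$.

Each merger can be undone in at most two ways.
Hence the list and the merged trees arise from at most $\prod_j2^{k(B_j)}$ numbered histories.
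By Lemma~\ref{lem:tree}(b),
\[
\prod_xA_{m_x+q_x}\le\mathbf A\prod_x(5m_x)^{q_x}q_x!\le\mathbf A\,q!\prod_j5m_{\mathrm{top}(B_j)} .
\]
The factor $q!$ cancels the choice of numbering.
Also $\prod_jm_{\mathrm{top}(B_j)}w(B_j)=e^{-\beta\En}\prod_j\tilde w(B_j)$.
Therefore the histories with $\En\ge\En_0$ have total weight at most
\begin{equation}\label{eq:upper}
\mathbf Ae^{-(1-\eta)\beta\En_0}\sum_{q\ge1}\Sigma^q,
\qquad \Sigma=\sum_B5\cdot2^{k(B)}\,\tilde w(B)\,e^{-\eta\beta\chi(B)/(2u)},
\end{equation}
where $B$ ranges over all possible plane bridges.

\emph{Summing over bridges.}
There are at most $4^k$ plane shapes with $k$ bottom leaves.
List the leaves in plane order, starting at the top, and suppose the genotype changes $j\ge1$ times along the list.
A tour around $B$ uses each edge twice, so $2\chi(B)\ge ju/2$.
The exponential in $\Sigma$ is then at most $g^{-3j}$.
Summing this bound over the leaf genotypes gives at most $g\sum_{j\ge1}\binom kj g^{-2j}\le2^k/g$.

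Every edge at a leaf of a bridge joins two different sequences.
By Lemmas~\ref{lem:edge}(c) and~\ref{lem:tree}(a), the sum of $\tilde w(B)$ over the interior sequences is thus at most $\varepsilon$ if $k=1$, and at most $\varepsilon^{k+1}2^{k-2}$ if $k\ge2$.
Both are at most $(2\varepsilon)^k$.
It follows that $\Sigma\le(5/g)\sum_{k\ge1}(32\varepsilon)^k\le1/2$, and the series in \eqref{eq:upper} is at most $1$.
Taking $\En_0=0$ gives $Z\le\mathbf A$.

\emph{The lower bound.}
Take an optimal cover $C$, and assign each edge of $\Gamma$ to one of its endpoints in $C$.
By optimality, every $i\in C$ receives an edge.
Form the following \emph{links}.
For each $i\in V$, take an edge from $\emptyset$ to $\{\bar i\}$ and an edge from $\{\bar i\}$ to $h_i$.
For each $i\in C$, take a binary tree from $h_i$ to the edge genotypes assigned to $i$, with the sequence of $\{i\}$ at all interior vertices.
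The links have at most $2g$ edges and at most $u(g-1+|C|)$ changes.
Every genotype except $\emptyset$ occurs exactly once at the bottom of a link.

Let $q_x$ now count the links leaving $x$.
For each $x$, choose any tree counted by $A_{m_x+q_x}$, or by $A_{q_x}$ if $x=\emptyset$.
Identify its $q_x$ additional leaves with the tops of those links.
For $x\ne\emptyset$, identify its root leaf with the bottom of the incoming link.
Suppress the vertices of degree two, which does not decrease the weight by Lemma~\ref{lem:edge}(a).

Different choices give different histories.
Indeed, the tree chosen for $x$ is recovered by restricting to the root, the taxa of genotype $x$, and one taxon below each link leaving $x$.
Lemmas~\ref{lem:edge}(b) and~\ref{lem:tree}(b), with \eqref{eq:kappa}, now give
\[
Z\ge\mathbf A\,\kappa^{-u(g-1+|C|)}e^{-8sg}\prod_{i\in C}m_{h_i}\ge\mathbf Ae^{-\beta(\Phi+\eta g)}\ge\mathbf Ae^{-3\beta g}.
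\]
Divide \eqref{eq:upper}, with $\En_0=\Phi+5\eta g$, by $\mathbf Ae^{-\beta(\Phi+\eta g)}$.
Since $\Phi\le2g$ and $\eta\le1/10$, the quotient is at most $e^{-\eta\beta g}\le e^{-g}$.
\end{proof}

It remains to extract a vertex cover from a history.
A \emph{cube tree} is a rooted tree whose vertices are labelled by subsets of $J$.
The root has label $\emptyset$, adjacent labels differ in exactly one coordinate, and every genotype occurs as a label.
Its \emph{cost} is the sum over edges of $1-\alpha_x$, where $x$ labels the upper end.
For each genotype, choose a vertex of least depth with that label and call it \emph{primary}.
Let $U$ be the set of the other vertices.
The following two lemmas are also proved in the Appendix.

\begin{Lemma}\label{lem:decode}
Every history yields a cube tree of cost at most $(1+2\eta)\En$ in which, for each $t$, at most $(\chi_t+\eta\chi)/u$ edges change a coordinate in $V_t$.
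\end{Lemma}

\begin{Lemma}\label{lem:cover}
For every cube tree there is a map $f:U\to V$ such that $f(U)$ is a vertex cover, $f(v)=i$ whenever $v$ has label $\{i\}$ with $i\in V$, and the cost is at least $g-1+\sum_{v\in U}(1-\alpha_{f(v)})$.
\end{Lemma}

In particular, every history satisfies
\begin{equation}\label{eq:sound}
\En\ge\Phi/(1+2\eta)\ge\Phi-4\eta g .
\end{equation}

\section{Effective sample sizes along streams of duplicates}

\begin{Theorem}[Nearly perfect ESS]\label{thm:ess}
Fix $\eta$ and the prior.
Consider a stream of copies of hubs, in any order, added to an admissible alignment.
Suppose that every hub has between $g^2$ and $e^{\beta/5}$ copies throughout.
Then
\begin{equation}\label{eq:quiet}
S=\Theta(\log N)\qquad\text{and}\qquad\max_{N_0\le n<N}R_n=1+O\bigl((\log N)^{-1/2}\bigr).
\end{equation}
\end{Theorem}

\begin{proof}
Suppose the arriving hub currently has $m$ copies.
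Let $F(j)$ be the value of $\log Z$ when it has $j$ copies and the other multiplicities are unchanged.
For $1\le j\le3m$ the alignment is admissible.
Proposition~\ref{prop:main} and Lemma~\ref{lem:tree}(b) therefore give a number $F_0$ with
\[
|F(j)-F_0-\log(2j-3)!!|\le3m\varepsilon^2+3\beta g\le4m\varepsilon^2\qquad(1\le j\le3m),
\]
where the last step uses $m\ge g^2$.
Put $k=\lceil\varepsilon m\rceil$.
Both assertions of Lemma~\ref{lem:convex} now apply:
\begin{align*}
\log R_n&\le F(m+2)-2F(m+1)+F(m)\\
&\le\frac{F(m+1+k)-2F(m+1)+F(m+1-k)}{k}
\le\log\frac{m+k}{m-k}+\frac{16m\varepsilon^2}{k}=O(\varepsilon).
\end{align*}
Finally, $s$, $S$ and $\log N$ are all of order $\log g$.
\end{proof}

\section{Lower bounds for online phylogenetic inference}

\subsection{Local Markov transition kernels}

A tree bisection and reconnection (TBR) operation deletes an edge and joins the two remaining trees by a new edge.
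Nearest neighbour interchanges and subtree prune and regraft moves are special cases.
A kernel is \emph{$D$-local} if it changes the topology by at most $D$ such operations.
It may change branch lengths arbitrarily.

\begin{Theorem}[Local kernels]\label{thm:local}
There are $c>0$ and streams of duplicates, with $N\to\infty$ and satisfying \eqref{eq:quiet}, for which the following holds.
Let each $P^n$ be a composition of at most $\exp(N^c)$ kernels that are $N^c$-local and preserve $\bar\pi_n$.
Kernels and proposals may depend on all the data, but are fixed before the run.
Let $K\le\exp(N^c)$.
\begin{enumerate}
\item[(a)] For any proposals, $\min_nY_n\le\exp(-N^c)$ with probability at least $1-\exp(-N^c)$.
\item[(b)] For the fully adapted proposal and $K\ge N^8$, there are a generation $n$ and a function $\phi$ with values in $[0,1]$ such that $\Ex|\bar\pi_{n,K}(\phi)-\bar\pi_n(\phi)|>N^{-4}$.
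\end{enumerate}
In particular, if the error in \textup{(b)} is at most $C/\sqrt K$ for all $K$, $n$ and $\phi$, then $C\ge\exp(e^{\Omega(S)})$.
\end{Theorem}

We take $\Gamma$ to be a $\Delta$-regular bipartite graph with sides $V_1,V_2$ of size $\nu$.
We require that any two sets of at least $\nu/10$ vertices on opposite sides span more than $3\nu$ edges.
For a suitable constant $\Delta\ge1000$, Ramanujan graphs and the expander mixing lemma give such graphs for infinitely many $\nu$ \cite{HLW}.
Set $\eta=10^{-4}/(\Delta+5)$, so that $\eta g\le10^{-4}\nu$.

The hubs of $V_1$ have $\lfloor e^{\beta/200}\rfloor$ copies throughout.
Those of $V_2$ start with $g^2$ copies and end with $\lfloor e^{\beta/100}\rfloor$.
Theorem~\ref{thm:ess} applies to this stream.

For $t=1,2$, let $\ps_t$ be the parsimony score of the sites in block $t$, on the tree restricted to the $|E|$ edge genotypes.
Let $\mathcal A_t$ be the set of trees with $\ps_t\le u|E|/3$.
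Attaching a copy of a hub does not affect membership of $\mathcal A_t$.

\begin{Lemma}\label{lem:barrier}
At every generation, $\mathcal A_1$ and $\mathcal A_2$ are $\Omega(g)$ TBR operations apart.
Each of $\bar\pi_{N_0}(\mathcal A_1)$, $\bar\pi_N(\mathcal A_2)$ and $\bar\pi_n(\mathcal A_1\cup\mathcal A_2)$, for $N_0\le n\le N$, is at least $1-e^{-g}$.
\end{Lemma}

\begin{proof}
Two edge genotypes differ in at least $2(1-\gamma)u$ sites.
A tour around the restricted tree therefore gives $\ps_1+\ps_2\ge0.9u|E|$.
So the values of $\ps_1$ on $\mathcal A_1$ and on $\mathcal A_2$ differ by at least $0.2u|E|$.
A TBR operation changes the score of a site by at most one \cite{Bryant}, and $s=O(u)$.
This proves the first claim.

Now take a history with $\En\le\Phi+5\eta g$.
Its cube tree costs at most $\Phi+10\eta g$.
Since each side of $\Gamma$ is a cover, Lemma~\ref{lem:cover} gives
\begin{equation}\label{eq:near}
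\sum_{v\in U}(1-\alpha_{f(v)})\le\min_{t=1,2}\sum_{i\in V_t}(1-\alpha_i)+0.001\nu .
\end{equation}
All $\alpha_i$ are at most $0.01$, so $|U|\le1.1\nu$.
Let $C$ be the set of $i\in V$ for which $\{i\}$ occurs as a label. Then $|C|\le|U|$.

The parent of the primary vertex of $ij\in E$ has label $\{i\}$, $\{j\}$, or a set of size three.
A set of size three contains at most two edges of $\Gamma$, so the last case occurs for at most $2.2\nu$ edges.
All other edges meet $C$.
By expansion, $C$ contains at least $0.9\nu$ vertices of some side $V_t$.

We claim that the topology then lies in $\mathcal A_t$.
By symmetry take $t=1$, so that $|C\cap V_2|\le0.2\nu$.
At least $0.8|E|-2.2\nu\ge0.79|E|$ primary vertices of edges are then reached by changing a coordinate in $V_2$.
Lemma~\ref{lem:decode} gives $\chi_2+\eta\chi\ge0.79u|E|$.
Each bridge has $\chi(B)\ge u/2$, so $0.98\chi/u\le\En\le|E|+6\nu$, and hence $\chi\le1.03u|E|$.
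Thus $\chi_1\le\chi-\chi_2\le u|E|/3$.
Giving all vertices of each colony its genotype shows that $\ps_1\le\chi_1$, which proves the claim.

At generations $N_0$ and $N$, the weights $1-\alpha_i$ are constant on each side, and they differ between the sides by at least $0.004$.
The cover $f(U)$ contains $C$ and has at least $\nu$ vertices.
If $V_t$ were the side of larger weight, the left side of \eqref{eq:near} would exceed the minimum by at least $0.0036\nu$, a contradiction.
Hence $t=1$ initially and $t=2$ finally.
Proposition~\ref{prop:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose $c$ so that $N^c\le\sqrt g$.
Call the time just after a resampling step, or just after a local move, a \emph{stage}.
Include a final resampling at generation $N$.
If $\mu$ is the empirical measure at a stage of generation $n$, then
\begin{equation}\label{eq:unbiased}
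\Ex[Y_n\mu(\mathcal D)]=\bar\pi_n(\mathcal D)\qquad\text{for every measurable set }\mathcal D.
\end{equation}
This is the standard unbiasedness identity \cite{DelMoral}.
It follows by induction: resampling preserves conditional means, moves preserve $\bar\pi_n$, and weighted attachment sends $\hat\pi_n$ to $\hat\pi_{n+1}$.

Let the \emph{bad set} be the complement of $\mathcal A_1$ at the first stage, of $\mathcal A_2$ at the last, and of $\mathcal A_1\cup\mathcal A_2$ at the others.
By Lemma~\ref{lem:barrier}, no single step leads from $\mathcal A_1$ to $\mathcal A_2$.
Following the ancestors of a final particle, we see that some stage must have a particle in its bad set.

At a given stage, \eqref{eq:unbiased} and Markov's inequality bound by $Ke^{-g/2}$ the probability that there is such a particle while $Y_n\ge e^{-g/2}$.
There are at most $2N\exp(N^c)$ stages. Therefore
\[
\Pr\bigl(\min_nY_n\ge e^{-g/2}\bigr)\le2N\exp(2N^c-g/2)\le\exp(-N^c),
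\]
which proves (a).

Suppose that (b) fails.
Put $\bar H=H_n/\bar\pi_n(H_n)$ and $\phi=\min(\bar H,N^2)/N^2$.
Since $(\bar H-N^2)_+\le\bar H^2/(4N^2)$ and $R_n\le2$, we have $N^2\bar\pi_n(\phi)\ge1-N^{-2}$.

Given $\bar\pi_{n,K}$, the particles just before attachment are independent with law $\bar\pi_{n,K}P^n$.
Apply the supposed error bound to $P^n\phi$.
The average of $\phi$ over these particles then differs from $\bar\pi_n(\phi)$ by at most $N^{-4}+K^{-1/2}\le2N^{-4}$ in mean.
The ratio $Y_{n+1}/Y_n$ is the average of $\bar H\ge N^2\phi$, so
\begin{equation}\label{eq:loss}
\Ex(1-Y_{n+1}/Y_n)_+=O(N^{-2}).
\end{equation}
With probability $1-O(1/N)$, these losses sum to at most $1/2$.
In that case every $Y_n$ is at least $1/2$, contradicting (a).

For the last assertion, take $K=\lfloor\exp(N^c)\rfloor$ and use $S=O(\log N)$.
\end{proof}

\subsection{Arbitrary algorithms with preprocessing}

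An \emph{updater} for a family of streams assigns a randomized Boolean circuit to each initial alignment.
The circuit reads the rest of the stream and outputs a topology.
The law of the output must be within total variation distance $1/2$ of the topology marginal of $\bar\pi_N$.

There is no limit on the work spent choosing the circuit, and the choice may be random.
For example, the circuit may contain exact samples from $\bar\pi_{N_0}$, stored to finite precision.
An accurate polynomial-time implementation of OPSMC gives an updater of polynomial size, whether or not its kernels are local or adaptive.

\begin{Theorem}[Hardness of updating]\label{thm:hard}
There is a family of streams of duplicates satisfying \eqref{eq:quiet} that has no updater of size $N^{O(1)}$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.
It has no updater of size $\exp(e^{o(S)})N^{O(1)}$ unless \textup{3SAT} on $v$ variables has circuits of size $\exp(v^{o(1)})$.
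\end{Theorem}

We use the following known reduction.
There are constants $\delta>0$ and $\Delta\ge5$, and a polynomial-time map from 3SAT instances to CNF formulas, with three properties.
\begin{itemize}
\item Which variables occur in which clauses of the output depends only on the number of variables of the input. Only the signs depend on the input itself.
\item Satisfiable inputs give satisfiable outputs. For other inputs, every assignment falsifies at least a fraction $\delta$ of the output clauses.
\item Each clause has at most three variables, all distinct, and each variable occurs in between $1$ and $\Delta$ clauses.
\end{itemize}
The first two properties come from the reductions of Feige and Jozeph \cite[Theorems 1 and 5, Section 2.2]{FJ}.
The third follows by the replacement of \cite{PY}, which gives each occurrence its own variable and adds equality clauses along an expander.
That replacement does not depend on signs.

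\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an output formula with $\nu$ variables and $\mu$ clauses, and build a graph $\Gamma_0$.
Each variable gives two adjacent vertices, one for each value.
Each clause gives a clique on all assignments to its variables, including the one that falsifies it.
Join each such assignment to the values that it contradicts.
Subdivide every edge twice to obtain a triangle-free graph $\Gamma$.

This graph does not depend on the signs.
Since $\Gamma_0$ has at most $14\mu$ vertices and $55\mu$ edges, we have $g\le414\mu$.
Put $a=1/\Delta$ and $\eta=a\delta/6000$.
Initially every hub has $g^2$ copies.
For each clause, the stream raises the hub of its falsifying assignment to $\lfloor e^{a\beta}\rfloor$ copies.
Theorem~\ref{thm:ess} applies.
The initial alignment depends only on the number $v$ of input variables, and $N=v^{O(1)}$.

\emph{The cover value.}
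First give the falsifying assignments weight $1-a$, and all other vertices weight $1$.
Let $\mu_*$ be the least possible number of falsified clauses.
A best assignment gives an independent set of $\Gamma_0$ of weight $\nu+\mu-a\mu_*$.
Conversely, suppose an independent set omits both values of $t$ variables.
Its remaining values falsify at least $\mu_*-\Delta t$ clauses, and each of these contributes at most $1-a$.
Its weight is thus at most
\[
\nu-t+\mu-a(\mu_*-\Delta t)=\nu+\mu-a\mu_*.
\]
Covers are complements of independent sets, and the total weight does not depend on signs.

Subdividing twice adds exactly $|E(\Gamma_0)|$ to the least cover weight.
Indeed, each edge needs one of its two new vertices, and one suffices if an endpoint is in the cover.
If neither endpoint is, both are needed, and one can be exchanged for the adjacent endpoint at no extra cost.

Each actual weight $1-\alpha_i$ is within $\eta$ of the weight just used.
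Hence $|\Phi-\Phi_0-a\mu_*|\le\eta g$, for a number $\Phi_0$ that does not depend on signs.
If the formula is satisfiable, Proposition~\ref{prop:main} gives $\En\le\Phi_0+6\eta g$ with posterior probability at least $1-e^{-g}$.
Otherwise, \eqref{eq:sound} shows that every history has
\[
\En\ge\Phi_0+a\delta\mu-5\eta g\ge\Phi_0+8\eta g .
\]

\emph{Deciding satisfiability.}
Run the updater.
Given its topology, draw internal sequences with probability proportional to the weight of the history.
The sum-product algorithm does this in polynomial time, because each vertex has only $4^S=N^{O(1)}$ states.
The numbers $w_d$ are stored in the circuit to relative precision $N^{-2}$, which makes the sampling error $o(1)$.

Compute $\En$ to within $1$, and accept if the result is below $\Phi_0+7\eta g$.
Satisfiable inputs are accepted with probability at least $1/2-o(1)$, and other inputs are never accepted.
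Repeat independently polynomially many times.
By a union bound, some choice of all the randomness works for every input on $v$ variables.
An updater of size $T$ therefore gives circuits of size $Tv^{O(1)}$ for 3SAT.
Both claims follow, since $S=O(\log v)$.
\end{proof}

\section{Discussion}

The ESS bound of \cite{DDM} cannot be turned into a worst-case guarantee of accuracy at comparable cost.
On our streams it improves essentially to its largest possible value.
The error constant for local kernels is nevertheless doubly exponential in $S$.
Under the assumption in Theorem~\ref{thm:hard}, so is the factor $f(S)$ in the size $f(S)N^{O(1)}$ of any general updater.

The average branch length assumption of \cite{DDM} does not exclude the examples.
Given a history, each length has density $e^{-(S+\lambda)l}$ times a nondecreasing function.
The assumption therefore holds with a constant of order $1/S$.

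The constructions have limitations.
The data are adversarial, and the polynomial relating $N$ to $g$ has very large degree.
As in \cite{DDM}, the ESS statement concerns the large-particle limit, and we make no claim about the ESS observed in a failing run.
Guarantees for data drawn from the model remain possible.
Our results show that their proofs must use more about the data than short sequences and the closeness of consecutive posteriors.

\begin{thebibliography}{99}\small
\bibitem{BD} A. Borchers and D.-Z. Du. The $k$-Steiner ratio in graphs. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{Bryant} D. Bryant. The splits in the neighborhood of a tree. \emph{Ann. Comb.} 8, 2004.
\bibitem{CT} B. Chor and T. Tuller. Finding a maximum likelihood tree is hard. \emph{J. ACM} 53, 2006.
\bibitem{DJS} W. Day, D. Johnson and D. Sankoff. The computational complexity of inferring rooted phylogenies by parsimony. \emph{Math. Biosci.} 81, 1986.
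\bibitem{DelMoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DeWitt} W. DeWitt, L. Mesin, G. Victora, V. Minin and F. Matsen. Using genotype abundance to improve phylogenetic inference. \emph{Mol. Biol. Evol.} 35, 2018.
\bibitem{DDM} V. Dinh, A. Darling and F. Matsen. Online Bayesian phylogenetic inference: theoretical foundations via Sequential Monte Carlo. \emph{Syst. Biol.} 67:503--517, 2018. Numbering follows arXiv:1610.08148.
\bibitem{FJ} U. Feige and S. Jozeph. Universal factor graphs. \emph{ICALP}, 2012. arXiv:1204.6484.
\bibitem{FGK} H. Fleischmann, S. T. Gavva and Karthik C. S. On approximability of Steiner tree in $\ell_p$-metrics. \emph{SODA}, 2024. arXiv:2306.02189.
\bibitem{Fourment} M. Fourment, B. Claywell, V. Dinh, C. McCoy, F. Matsen and A. Darling. Effective online Bayesian phylogenetics via sequential Monte Carlo with guided proposals. \emph{Syst. Biol.} 67, 2018.
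\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{Kesten} H. Kesten. On the number of self-avoiding walks. \emph{J. Math. Phys.} 4, 1963.
\bibitem{MS} J. Mathews and S. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672.
\bibitem{MV} E. Mossel and E. Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. \emph{Ann. Appl. Probab.} 16, 2006.
\bibitem{NW} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.} 49, 1994.
\bibitem{PY} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43, 1991.
\bibitem{Roch} S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 3, 2006.
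\bibitem{Schweizer} N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733.
\bibitem{WSH} D. Woodard, S. Schmidler and M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.} 14, 2009.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Put $\theta=p/(1-p)\in[0,3]$.

(a) The number $w_d$ is the $d$th moment of $\theta/3\in[0,1]$ under the density $(1-p)^Se^{-\lambda l}/W_0$.
Hence $w_d$ is nonincreasing and $w_{d+d'}\ge w_dw_{d'}$.
Now apply the triangle inequality.

(b) We have $1-p\ge e^{-l}$ for all $l$, and $p\ge l/2$ for $l\le1$. Thus
\[
\frac1{2S}\le\frac1{S+\lambda}\le W_0\le\frac2S+\frac{2^{-S}}\lambda\le1 .
\]
Integrating over $1/\kappa\le l\le2/\kappa$ gives $W_d\ge\kappa^{-1}e^{-2\lambda/\kappa}e^{-2s}(6\kappa)^{-d}$.
For $d\le s$ and large $s$, this is at least $\kappa^{-d}e^{-4s}$.

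(c) Let $X=(1+\theta^2/3)^{S-s}(1+\kappa^2\theta^2/3)^s$.
By Minkowski's inequality, the square root of the sum is at most
\[
2S\int_0^\infty(1-p)^S\sqrt{X-1}\;e^{-\lambda l}\,dl .
\]
Suppose $\theta\le1/4$.
The inequality $\log(1+t^2/3)\le t/2$ for $t\ge0$ gives
\[
(1-p)^S\sqrt X\le\exp\bigl(-S[\log(1+\theta)-\theta^2/6-\theta/4]\bigr)\le e^{-S\theta/2}.
\]
Also $X-1\le X\log X\le X\kappa S\theta^2$ and $dl\le2\,d\theta$.
This range contributes at most $4S\sqrt{\kappa S}\int_0^\infty\theta e^{-S\theta/2}d\theta=16/\sqrt s$.

If $\theta\ge1/4$, then $p\ge1/5$ and $(1-p)^2+p^2/3\le49/75$.
By \eqref{eq:kappa},
\[
(1-p)^S\sqrt X\le(49/75)^{S/2}(2\kappa)^s\le e^{-S/5}.
\]
This range contributes at most $2Se^{-S/5}/\lambda\le1/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
(a) Root the tree at a leaf.
Let $F_e$ be the sum for the part of the tree consisting of $e$ and everything below it, as a function of the sequence at the upper end of $e$.
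If the lower end is a leaf, then $\|F_e\|_2=\|k_e\|_2$.
Otherwise $F_e=k_e*(F_{e'}F_{e''})$, where $e'$ and $e''$ are the edges just below $e$.
The Young and Cauchy--Schwarz inequalities give $\|F_e\|_2\le\|k_e\|_2\|F_{e'}\|_2\|F_{e''}\|_2$.
The required sum is one value of $F_e$ for the root edge.

(b) There are $(2m-3)!!$ topologies.
Each has total weight at least $1$, and by (a) at most $(1+\varepsilon^2)^{(2m-1)/2}$.
A new leaf can be attached to any of the $m$ non-root pendant edges, through a vertex carrying the common sequence.
This shows that $A_{m+1}\ge mA_m$.
By Lemma~\ref{lem:convex}, $\log A_m$ is convex, so $A_{m+1}/A_m\le(A_{2m}/A_m)^{1/m}\le4me^{2\varepsilon^2}\le5m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
We first cut each bridge $B$ into small parts, following Borchers and Du \cite{BD}.
From each interior vertex, go to the left child and then repeatedly to the right child, until a leaf is reached.
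These paths are edge-disjoint.
For some residue class modulo $k_0$, the paths starting at depths in that class therefore carry at most $\chi(B)/k_0$ informative changes.

Give the first vertex of each such path the sequence of its last vertex.
In any set of informative sites, this adds at most $3\chi(B)/k_0\le\eta\chi(B)/4$ changes.
Cut $B$ at these vertices.
The leaves of each part are now genotypes, and together they involve at most $2^{k_0+2}$ coordinates.

Within a part, each involved coordinate $j$ has at least $(1-\eta/4)u$ sites in $D_j$ that belong to no other involved coordinate.
Choose the one with the fewest changes.
Label each vertex of the part by the set of those $j$ whose chosen site reads $\mathtt C$ there.
At the leaves this gives the genotype, so the labels of different parts agree.
Summed over all bridges, the number of changes of coordinates in $V_t$ is at most
\[
\frac{\chi_t+\eta\chi/4}{(1-\eta/4)u}\le\frac{\chi_t+\eta\chi}{u}.
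\]
The same calculation bounds the total number of coordinate changes by $(1+\eta)\chi/u$.

Contract each colony to one vertex labelled by its genotype.
Subdivide edges so that each changes at most one coordinate, and contract those that change none.
The result is a cube tree.
Each bridge supplies at least one edge whose upper label is its top genotype, because its leaves are not all alike.
The cost is thus at most $\En+\eta\chi/u\le(1+2\eta)\En$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Distinct hubs differ in four coordinates, so a set is adjacent to at most one hub.
For $v\in U$, put $f(v)=i$ if its label is adjacent to $h_i$.
Any other label of size three contains at most two edges of $\Gamma$, which share a vertex; let $f(v)$ be a vertex covering them.
Define $f$ arbitrarily elsewhere.
The parent of the primary vertex of $ij\in E$ lies in $U$ and is mapped to $i$ or $j$.
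Hence $f(U)$ is a cover.

The cube tree has $g-1+|U|$ edges.
Its cost is this number, less a discount $\alpha_i$ for each edge whose upper label is $h_i$.
It suffices to charge each such discount to a different $v\in U$ with $f(v)=i$.

If the lower end of the edge is in $U$, charge that end.
Otherwise the lower end is the primary vertex of $\{\bar i\}$, the only genotype adjacent to $h_i$.
This happens at most once for each $i$.
In that case, take the highest vertex labelled $h_i$ on the path from the root to this edge, and charge its parent $v$.
The label of $v$ is adjacent to $h_i$, and it is not $\{\bar i\}$, by the choice of primary vertices.
So $v\in U$ and $f(v)=i$.
The parent of $v$ is not labelled by a hub, so $v$ receives no other charge.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ess}, \ref{thm:local} and~\ref{thm:hard} for $b<\infty$]
We first work with unbounded lengths and $e^{-3\beta}\le\lambda\le\lambda_0$.
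We show that, if $\kappa$ is large in terms of $b$, then
\begin{equation}\label{eq:long}
\bar\pi_n(\text{some edge is longer than }b/2)\le e^{-3\beta}\le N^{-6}.
\end{equation}

Integrating over $[1,2]$ gives $W\ge6^{-S}e^{-2\lambda}$.
Split the integral $W*W=\int_0^\infty lG_le^{-\lambda l}dl$ at $l=6S/\lambda$. This gives
\[
W*W\le(6S/\lambda)W+4\lambda^{-2}e^{-3S}\le(7S/\lambda)W,
\]
and so $w*w\le(14S^2/\lambda)w$.
Lengths above $b/2$ contribute at most $(2S/\lambda)(1-p(b/2))^S$ to any $w_d$.

Write $Z_\tau$ for the total weight of a topology $\tau$, with $Z_\tau=1$ for a single taxon.
Deleting an edge $e$ and suppressing vertices of degree two leaves topologies $\tau_1$ and $\tau_2$.
The part of $Z_\tau$ in which $e$ is longer than $b/2$ is at most
\[
(2S/\lambda)(1-p(b/2))^S(14S^2/\lambda)^2Z_{\tau_1}Z_{\tau_2}.
\]
Form $\tau'$ by joining $\tau_1$ and $\tau_2$ next to their lowest-numbered taxa.
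Giving the new vertices the sequences of those taxa shows that $Z_{\tau'}\ge w_sZ_{\tau_1}Z_{\tau_2}$.
Each $\tau'$ arises from at most $(2N)^3$ pairs $(\tau,e)$.
By Lemma~\ref{lem:edge}(b), the probability in \eqref{eq:long} is therefore at most $(1-p(b/2))^{\kappa s}\kappa^{O(s)}$, with an absolute implied constant.
This proves \eqref{eq:long}.

Now take a prior with $b<\infty$ and rate $\lambda\ge0$, and mark its quantities with a superscript $b$.
Compare it with the unbounded prior of rate $\lambda'=\max(\lambda,e^{-3\beta})$.
Truncation conditions on an event of probability at least $1-N^{-6}$.
Replacing $\lambda'$ by $\lambda$ then changes densities by a factor $1+O(N^{-5})$.
Hence
\[
\bar\pi_n^b\le(1+O(N^{-5}))\,\bar\pi_n,\qquad H_n^b\le(1+O(N^{-5}))\,H_n .
\]

With bounded lengths, some trees cannot be proposed, because removing the last taxon would create an edge longer than $b$.
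Every tree whose edges are all at most $b/2$ can be proposed, however.
By \eqref{eq:long}, the three numbers $\bar\pi_n^b(H_n^b)$, $\bar\pi_n(H_n)$ and $\|\hat\pi^b_{n+1}\|/\|\hat\pi^b_n\|$ therefore agree up to factors $1+O(N^{-5})$.

It follows that $R_n^b\le(1+O(N^{-5}))R_n$, which gives Theorem~\ref{thm:ess}.
The two posteriors are $o(1)$ apart in total variation, which gives Theorem~\ref{thm:hard}.
For Theorem~\ref{thm:local}, the bad sets now have mass at most $2e^{-g}$.
The identity \eqref{eq:unbiased} becomes the inequality $\le$, which is the only direction used, and \eqref{eq:loss} is unchanged.
The rest of that proof applies as written.
\end{proof}

\end{document}
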